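# Approximating Stackelberg Equilibrium with Memory in Undiscounted Games with Chance Nodes and Cycles

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study optimal commitment in perfect-information games on directed graphs that contain both cycles and chance nodes. Utilities in $[0,1]$ are paid at the leaves, infinite plays pay zero, and there is neither discounting nor a correlation device. We give two deterministic approximation schemes. Both take the followers' maxmin values as input, and neither needs a bound on the duration of play.

For any fixed number of followers, the first scheme finds a commitment and an $\varepsilon$-equilibrium of the followers that give the leader at least her Stackelberg value minus $\varepsilon$. It runs in time polynomial in the input size and $1/\varepsilon$. For one follower, the second scheme keeps the best response exact and loses only a factor $1-\varepsilon$ and an additive term $\zeta$. It runs in time polynomial in the input size, $1/\varepsilon$ and $\log(1/\zeta)$. With two followers, approximation under exact incentives is NP-hard. Exponentially many memory states can be necessary, so strategies are returned as programs whose time for the $t$-th move is also polynomial in $t$.

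## 1 Introduction

In a Stackelberg game a *leader* announces a strategy and is bound by it. The *followers* then choose their own strategies. In a sequential game the announcement may depend on the history, so the leader can promise future rewards and threaten future punishments.

Letchford and Conitzer [15] showed that optimal history-independent commitments are NP-hard to compute on directed acyclic graphs (DAGs). Aradhye, Bošanský and Hlaváček [3] argued that memory removes this obstacle. They give polynomial-time algorithms for graphs without chance nodes, and describe a rounding procedure for DAGs with chance nodes. Graphs with both cycles and chance nodes are left untreated. These are the undiscounted turn-based stochastic games with terminal payoffs.

The known approximation methods round a promised utility at every move. With cycles and chance, play can last exponentially long or forever, and the rounding errors add up. Letting a discount factor tend to one does not help either. Suppose the follower chooses between an immediate leaf $(0,\frac12)$ and a delayed leaf $(1,\frac12)$, where the leader's utility is listed first. The leader's value is $1$ without discounting and $0$ under every discount factor.

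### 1.1 Our contributions

We ask whether commitment on such graphs can be approximated in polynomial time once the zero-sum punishment problem is solved. We show that it can.

Theorem 1 covers any fixed number of followers, with incentives and payoffs accurate to an additive $\varepsilon$. It approximates every equilibrium payoff vector. With a leader who owns no nodes, it therefore also approximates optimal Nash equilibria for a fixed number of players. The exact version of that problem is undecidable [18].

Theorem 2 covers one follower, the setting of [3]. The best response is exact. The leader's error is relative, apart from an additive term that can be made exponentially small.

The main restrictions are necessary. Without the maxmin values, the problem in Theorem 2 is at least as hard as solving simple stochastic games. With two followers, exact incentives make approximation NP-hard (Proposition 1). Finally, polynomially many memory states do not suffice (Example 1).

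The method is to compute upper bounds instead of rounding promises. The Bellman inequalities are linear, and they survive a shift or a rescaling of all promises. Averaging over these symmetries turns the value function into a smooth solution of the inequalities, and the loss is paid once instead of at every move. Smooth solutions have short descriptions, so linear programming finds them.

### 1.2 Related Work

With chance nodes, exact commitment is NP-hard already on trees [15]. Bošanský et al. [6] give a fully polynomial approximation scheme for trees, which [3] adapts to DAGs. McMahan [16] gives additive and relative schemes for deterministic policies in constrained Markov decision processes, in time polynomial in the horizon. Zhang, Cheng and Conitzer [19] compute optimal commitments exactly when the horizon is finite and correlation is allowed. Gan and Majumdar [10] and Gan and Mandal [11] treat discounted infinite-horizon problems with approximate constraints, on grids that must be refined as the discount factor approaches one. We know of no published polynomial-time scheme for the undiscounted problem, even with one follower.

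Computing maxmin values is the simple stochastic game problem [7]. A recent preprint [17] announces a quasipolynomial algorithm for a class containing it. Nothing below depends on that result.

We borrow several ideas:

- promised utilities [1], and the punishing strategies of [3, 15];
- end components [8];
- smoothing of Bellman supersolutions by averaging, due to Krylov [13];
- linear programming over a restricted space of value functions [9];
- identification of a deviator by factorizing a martingale [2];
- optimization from approximate evaluations [14], which we do deterministically in the manner of the smooth variational principle [5].

Section 2 gives the model and three tools. Section 3 discusses memory. Sections 4 and 5 prove the two theorems, and Section 6 concludes.

## 2 Sequential games

**Definition 1.** A *$k$-player sequential game* $\mathcal G$ consists of a finite directed graph with node set $V$ and root $v_0$. Each non-leaf node belongs to one player or to chance. Chance moves have rational probabilities. Each leaf $v$ pays a rational vector $u(v)\in[0,1]^k$, and an infinite play pays $0$ to everyone. Player 1 is the leader and the others are followers.

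We write $n=|V|$, and $|\mathcal G|$ for the binary size of the game.

**Histories and strategies.** A history $h$ is a path from the root, and $v(h)$ is its last node. Strategies may randomize and may depend on the whole history. The players observe nothing except the history.

**Definition 2.** A strategy profile is *$\varepsilon$-stable* if no follower gains more than $\varepsilon$ by a unilateral deviation. It is *stable* if this holds with $\varepsilon=0$. The *Stackelberg value* $\mathrm{val}$ is the supremum of the leader's payoff over stable profiles.

For $k=2$, a stable profile attaining $\mathrm{val}$ is a strong Stackelberg equilibrium. Turn-based games with a common discount factor $\lambda$, given in binary, are a special case: after each action, chance ends the game with probability $1-\lambda$ and pays the current reward.

**Maxmin values.** Let $\mu_i(v)$ be the value at $v$ of the zero-sum game in which all other players minimize the payoff of follower $i$. These are rationals of polynomial size, and follower $i$ can guarantee them [7]. The others *punish* him by always moving to a child with the smallest $\mu_i$. This holds him to $\mu_i(v)$.

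**Graph structure.** We assume that every non-leaf node $v$ has two outgoing edges, possibly parallel, leading to $v^0$ and $v^1$. The probability of the first is denoted by $q$. To obtain this form, split larger nodes into binary trees and contract nodes with one edge. A cycle of such nodes becomes a leaf paying zero.

Let $\omega\in(0,\frac12]$ be a lower bound on all chance probabilities and on all positive differences between maxmin values. We can take $\log(1/\omega)$ polynomial in $|\mathcal G|$. Put $B=n\omega^{-n}$. Distances between payoff vectors are in the maximum norm.

### 2.1 Preliminary results

An *end component* of $U\subseteq V$ is a strongly connected set $C\subseteq U$ in which every node has an edge into $C$ and every chance node has both edges into $C$. Maximal end components are disjoint. A move from a node of $U$ is *$U$-transient* unless it stays inside one of them.

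**Lemma 1** (standard, see [8]).

(a) Inside an end component, any node can be reached from any other by pure moves, in at most $B$ moves in expectation.

(b) From any history and under any profile, the expected number of $U$-transient moves before the play leaves $U$ is at most $B$.

(c) Almost surely, the nodes that an infinite play visits infinitely often form an end component.

*Proof.* For (a), follow shortest paths. Each attempt takes at most $n$ moves and succeeds with probability at least $\omega^n$.

For (b), contract each maximal end component to a player node and delete its inner edges. No end component remains. Hence the nodes can be ranked, with leaves and nodes outside $U$ lowest, so that all edges of a player node and some edge of each chance node lead to a lower rank. So at any time, with probability at least $\omega^n$, at most $n$ further transient moves occur.

For (c), a chance node visited infinitely often almost surely uses both edges infinitely often. ∎

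**Lemma 2.** Fix $m$. Consider finitely many families of linear inequalities in an unknown $c\in[-R,R]^N$. Each family is indexed by a bounded semialgebraic subset of $\mathbb R^m$, and its coefficients are polynomials in the index. All degrees are given in unary. In time polynomial in the description, $\log R$ and $\log(1/\tau)$, one can find a solution or certify that the solution set contains no cube of side $\tau$.

*Proof.* In fixed dimension, one can decide in polynomial time whether a rational $c$ violates some inequality, and approximate a violating index to any required number of bits [4]. Use this as the separation oracle of the ellipsoid method [12]. ∎

**Lemma 3.** Let $\Theta:\mathbb R^m\to\mathbb R$ be convex and $\Lambda$-Lipschitz, with $\Lambda\ge1$. It can be minimized over $[-3,3]^m$ to within $\delta$ by a deterministic algorithm. The running time, the number of evaluations and the inverse of their required accuracy are polynomial in $m\Lambda/\delta$.

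*Proof.* Given a point $t$, perform coordinate ascent on $f(e)=\Theta(t+e)-c|e|_2^2$ over $e\in\tau\mathbb Z^m$, starting from $0$. Evaluate with error $c\tau^2/2$, and accept a step if its measured gain exceeds $2c\tau^2$.

Since $f(e)\ge f(0)$, we have $|e|_2\le\Lambda/c$, and the ascent stops within $(\Lambda/c\tau)^2$ steps. At that point no step gains more than $3c\tau^2$. Hence every subgradient $g$ of $\Theta$ at $t+e$ satisfies $|g_i-2ce_i|\le4c\tau$.

Take $c=\Lambda^2/\delta$ and $\tau=\delta/(cm)$. Then $\Theta(t')\ge\Theta(t)+\langle2ce,t'-t\rangle-O(\delta)$ on the cube. Projected subgradient descent with these vectors reaches error $O(\delta)$ in $O(m\Lambda^2/\delta^2)$ steps. ∎

## 3 Strategy profiles with Memory

In [3], a profile is a table over a finite set of public memory states, which are updated deterministically after each move. With cycles and chance, such a table may have to be exponentially large.

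**Example 1.** At the root, the follower takes the leaf $(0,\frac23)$ or enters a node where he can wait or leave. If he waits, chance ends the game at $(1,\frac13)$ with probability $q=2^{-N}$ and otherwise returns him to the same node. If he leaves, the leader chooses between $(0,1)$ and $(0,0)$.

Let $t$ be the largest integer with $(1-q)^t\ge\frac12$. By paying only after exactly $t$ waits, the leader obtains at least $\frac12-q$.

Now suppose she has $m$ memory states. Leaving after $t$ waits gives the follower $\frac13+(1-q)^t(c_t-\frac13)$, where $c_t$ depends only on the memory state. Every state that occurs does so for some $t<m$. A follower who enters must expect at least $\frac23$, so he leaves at some $t<m$. The leader then gets at most $m2^{-N}$, although the game has size $O(N)$. ∎

We therefore represent strategies by programs, as in [11].

**Definition 3.** A profile returned by an algorithm is *efficient* if it is given by a program that computes the move probabilities at a history of length $t$ in time polynomial in $t$ and in the algorithm's own running-time bound.

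## 4 Algorithm for Games with Several Followers

**Theorem 1.** Fix $k$. Given a $k$-player sequential game, its maxmin values and $\varepsilon>0$, a deterministic algorithm running in time $\mathrm{poly}(|\mathcal G|,1/\varepsilon)$ outputs a list of vectors such that:

1. each listed vector comes with an efficient $\varepsilon$-stable profile whose payoff vector is within $\varepsilon$ of it;
2. the payoff vector of every stable profile is within $\varepsilon$ of a listed vector.

In particular, it finds an $\varepsilon$-stable profile giving the leader at least $\mathrm{val}-2\varepsilon$.

We define the probability that a vector of promises can be kept, show how to evaluate it, and turn the evaluations into strategies. Constants in this section may depend on $k$.

**Promises.** Let
$$Z_v(\delta)=\{z\in[-\delta,1+\delta]^k:\ z_i\ge\mu_i(v)-\delta\text{ for all followers }i\}.$$
A *split* of $z$ at $v$ is a representation $z=qz^0+(1-q)z^1$. At a chance node $q$ is prescribed. At a node of follower $i$ we require $z^j_i=z_i$ for each child used. Children of probability zero are ignored throughout.

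The *target* of a leaf $v$ is $u(v)$. A node in an end component on which all maxmin values vanish has target $0$. Other nodes have no target.

Fix a small $\gamma>0$. For $z\in Z_v(\delta)$, put $S^\delta_v(z)=1$ if $z$ is within $\delta$ of the target of $v$. Otherwise put
$$S_v^\delta(z)=(1-\gamma)\sup\big\{qS^\delta_{v^0}(z^0)+(1-q)S^\delta_{v^1}(z^1)\big\}.$$
The supremum is over splits with $z^j\in Z_{v^j}(\delta)$, and it is $0$ if there are none. This contraction has a unique bounded solution. The solution is a uniform limit of semialgebraic functions, so it is measurable. Translating all promises gives
$$S^{\delta+\Delta}_v(z+w)\ge S_v^\delta(z)\qquad\text{for }|w|\le\Delta.\tag{1}$$

Consider the following linear conditions on functions $g_v$, with all arguments in the sets $Z_\cdot(\delta)$:
$$\begin{aligned}&g_v(z)\ge0;\qquad g_v(z)\ge1\ \text{ if $z$ is within $\delta$ of the target;}\\&g_v(z)\ge(1-\gamma)\big(qg_{v^0}(z^0)+(1-q)g_{v^1}(z^1)\big)\ \text{ for every split.}\end{aligned}\tag{2}$$
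If a bounded $g$ satisfies (2) up to an error $\xi$, then $g\ge S^\delta-\xi/\gamma$. Each translate $z\mapsto S^{\delta+\Delta}_v(z+w)$ with $|w|\le\Delta$ satisfies (2) exactly. So does every average of such translates, and by (1) such an average is at most $S^{\delta+2\Delta}$.

**Lemma 4.** Let $\delta+2\Delta\le1$, and let $z\in Z_v(\delta)$ be rational. In time polynomial in the input size, $\log(1/\gamma)$ and $1/\Delta$, one can compute $s\in[0,1]$ with
$$S_v^\delta(z)-\Delta\le s\le S_v^{\delta+2\Delta}(z)+\Delta.$$

*Proof.* Put $\xi=\gamma\Delta/4$. Average the translates using a Gaussian of standard deviation $\sigma=\Delta/K$, conditioned on $|w|\le\Delta$. The result differs by $O(2^{-K})$ from the convolution of $S^{\delta+\Delta}$, extended by zero, with the unconditioned Gaussian.

In this convolution, replace the exponential function by its Taylor polynomial of degree $O(\sigma^{-2}+K)$. All arguments lie in $[-1,2]^k$, so the further error is $O(2^{-K})$.

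With $K=O(\log(1/\xi))$, we obtain polynomials that satisfy (2) up to $\xi/2$. Their degrees and the logarithms of their coefficient bounds are polynomial. All polynomials with exponentially close coefficients satisfy (2) up to $\xi$.

Apply Lemma 2 to this relaxed system together with $g_v(z)\le s$. If it finds a solution, then $s\ge S^\delta_v(z)-\Delta/4$. It does find one whenever $s\ge S_v^{\delta+2\Delta}(z)+\xi$. Bisection on $s$ completes the proof. ∎

**Bounding the horizon.** We next show that an exponentially small $\gamma$ loses almost nothing.

**Lemma 5.** Let $\delta,\eta\in(0,\frac14]$. There is $\gamma=(\delta\eta/B)^{O(1)}$ such that $S^{2\delta}_{v_0}(z)\ge1-\eta$ for the payoff vector $z$ of every stable profile.

*Proof.* For a history $h$ of positive probability, let $z(h)$ be the conditional payoff vector. By stability, $z(h)\in Z_{v(h)}(0)$, and each follower is indifferent between the edges he uses. So every move is a split.

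Average the translates of $S^\delta$, extended by zero, with a smooth kernel of radius $\delta/2$. The result $g$ satisfies (2) for $\delta/2$. Its derivatives up to order three are bounded by $\Lambda=O(\delta^{-3})$. Write $g(h)=g_{v(h)}(z(h))$.

The martingale $z(h_t)$ converges to the realized payoff. On an infinite play the limit is $0$, so nodes visited infinitely often have maxmin values $0$. By Lemma 1(c), $g(h_t)\to1$ almost surely. It suffices to show that the expectation of $g(h_t)$ increases by at most $\eta$ in total.

*Segments.* A phase starts at some promise $\bar z$ and lasts until $|z-\bar z|>\delta/8$. The squared Euclidean increments of $z$ have expected sum at most $k$, so the expected number of phases is $O(\delta^{-2})$.

All moves of a phase are made from $U=\{v:\mu_i(v)\le\bar z_i+\delta/8\text{ for all followers }i\}$. For $v\in U$, the cube of radius $3\delta/8$ around $\bar z$ lies in $Z_v(\delta/2)$. Cut each phase into segments after every $U$-transient move. By Lemma 1(b), the expected number of segments is $N=O(B\delta^{-2})$.

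A segment starting outside all end components of $U$ is a single move, with expected increase at most $\gamma$. Any other segment stays in a maximal end component $C$ until its last move. Let $\psi=g_c$, where $c$ is its first node. Moving within $C$ at a constant promise shows that $|g_v-\psi|\le\gamma B$ on the cube, for all $v\in C$.

Call $(v,z)$ *inside* if $v\in C$ and $|z-\bar z|\le\delta/4$, and *outside* otherwise. During the segment, use $\psi$ in place of $g$ at inside points. Undoing this costs at most $\gamma B$ per segment. Every split within the sets $Z_\cdot(\delta/2)$ now has expected increase at most $e=\gamma(2B+1)$. Fix $\kappa\le\min(\omega,\delta/16)$ and put $\xi=e/(\omega\kappa^2)+\Lambda\kappa$.

*Moves that stay inside.* Suppose both children are used and $z^0\ne z^1$, since otherwise nothing changes. Let $d$ be the unit direction of $z^0-z^1$. At every point between $z^0$ and $z^1$, the node allows a split of length $\kappa$ in direction $d$ with both probabilities at least $\omega$. Taylor's formula for this split gives $\partial_d^2\psi\le O(\xi)$ there. So the expected increase of the actual move is at most $O(\xi)$ times the variance of its increment.

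*Moves that go outside with probability $q>0$.* If $q\ge\kappa$, the expected increase is at most $e\le\xi q$. Otherwise the node belongs to a player. Keep the promise $z^0$ of the outside child and vary its probability $t\in[0,\kappa]$. Give the other child the promise $z-t(z^0-z)/(1-t)$. These are splits, and the other child stays inside. The expected increase $f(t)$ satisfies $f(0)=0$, $f(\kappa)\le e$ and $|f''|=O(\Lambda)$. Hence $f(q)\le O(\xi)q$.

Going outside ends the segment, so these probabilities have expected sum at most $N$. The total increase is therefore $O(\xi N)$. Choosing first $\kappa$ and then $\gamma$ makes it at most $\eta$. ∎

**Constructing the profiles.** We prove Theorem 1 with errors $O(\varepsilon)$ for small $\varepsilon$, which suffices. Put
$$\eta=1/\lceil20\varepsilon^{-k}\rceil,\qquad\Delta_t=\eta/(t+1)^2,\qquad\delta_0=\varepsilon,\qquad\delta_{t+1}=\delta_t+3\Delta_t.$$
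Take $\gamma$ from Lemma 5 with $\delta=\varepsilon/4$. Let $s_t(v,z)$ be the estimate of Lemma 4 for $(\delta_t,\Delta_t)$.

List all points $z\in Z_{v_0}(\delta_0)$ on the grid of mesh $\eta$ for which $s_0(v_0,z)\ge1-2\eta$. Lemma 5 and (1) give item 2.

The profile for a listed point starts with that point as its promise. At time $t$, in node $v$ with promise $z$, it applies the first rule that fits.

- **Finish.** If $z$ is within $\delta_t+2\Delta_t$ of the target, the game has ended, or the players stay in the corresponding end component forever by pure moves.
- **Alarm.** If $s_t<\frac12$, one player is blamed, as specified below.
- **Move.** Otherwise, search the grid of mesh $\Delta_t$ for promises $z^j\in Z_{v^j}(\delta_{t+1})$, and for $q$ if $v$ belongs to a player. They must form a split up to error $O(\Delta_t)$ and satisfy $\mathbb E\,s_{t+1}\ge s_t+\gamma/4-4\Delta_t$.

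The search succeeds: round a nearly optimal split for $S_v^{\delta_t+2\Delta_t}(z)\ge s_t-\Delta_t$, and apply (1). A follower who uses an edge of prescribed probability zero before any alarm is punished forever.

The quantity $\Phi_t=1-s_t+4\sum_{\tau\ge t}\Delta_\tau$ is positive, starts at no more than $10\eta$, and falls by at least $\gamma/4$ in expectation at each move. Under compliance, the Move rule is therefore applied only finitely often, almost surely, and an alarm has probability at most $20\eta$. The promise is a martingale up to errors of total size $O(\eta)$. So the payoff vector is within $O(\varepsilon)$ of the listed point.

Let $M^j_t$ be the product of the ratios $\Phi_{\tau+1}/\Phi_\tau$ over the moves of player $j$, counting chance moves as the leader's. At an alarm, $\prod_jM^j_t\ge\varepsilon^{-k}$. Blame a player with $M_t^j\ge1/\varepsilon$. If that player is a follower, punish him forever. Otherwise continue with any fixed memoryless profile.

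Suppose follower $i$ deviates to a pure strategy. Stop at a finish, at an alarm, or just before he uses an edge of probability zero. For $j\ne i$, the process $M^j$ is still a nonnegative supermartingale starting at $1$. Hence someone other than $i$ is blamed with probability at most $k\varepsilon$.

In every other case, including infinite play, his continuation payoff is at most his final or limiting promise plus $O(\varepsilon)$. His own choices change that promise only by $O(\Delta_t)$, so it remains a martingale up to total error $O(\eta)$. He therefore gains $O(\varepsilon)$, which proves item 1.

**Runtime Analysis.** We have $\log(1/\gamma)=\mathrm{poly}(|\mathcal G|,\log(1/\varepsilon))$. For fixed $k$, the list takes polynomially many calls to Lemma 4. The move at time $t$ takes $\mathrm{poly}(t/\varepsilon)$ calls. This completes the proof of Theorem 1. ∎

## 5 Algorithm for Games with One Follower and Exact Best Response

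**Proposition 1.** Consider the problem of distinguishing $\mathrm{val}=0$ from $\mathrm{val}=1$.

(a) With one follower, and without the maxmin values, it is at least as hard as solving simple stochastic games.

(b) With two followers it is NP-hard, even on trees.

*Proof.* (a) Let the follower choose between the leaf $(1,\frac12)$ and a simple stochastic game in which he maximizes and the leader's utility is $0$. Then $\mathrm{val}=1$ if that game has value at most $\frac12$, and $\mathrm{val}=0$ otherwise.

(b) Take a Partition instance $w_1,\dots,w_N\in(0,1]$ with sum $W$. Followers 2 and 3 may quit in turn. Quitting pays $W/(2N)$ to the quitter and $0$ to the others. If neither quits, chance draws $i$ uniformly, and follower 2 proposes $(1,w_i,0)$ or $(1,0,w_i)$. The leader accepts, or chooses $(0,0,0)$.

The leader can enforce any equal partition by rejecting all other proposals. Conversely, suppose a stable profile reaches the chance node. Both followers expect at least $W/(2N)$ there, so no proposal made with positive probability is ever rejected. Follower 2 is then not indifferent between two used proposals, so he does not mix. His choices form an equal partition. ∎

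For one follower, the maxmin values are the only obstacle.

**Theorem 2.** Given a two-player sequential game, its maxmin values and $\varepsilon,\zeta\in(0,1)$, a deterministic algorithm running in time $\mathrm{poly}(|\mathcal G|,1/\varepsilon,\log(1/\zeta))$ computes

1. a number within $\varepsilon\cdot\mathrm{val}+\zeta$ of $\mathrm{val}$, and
2. an efficient profile in which the follower plays an exact best response and the leader gets at least $(1-\varepsilon)\mathrm{val}-\zeta$.

Shifting the follower's promises would violate his constraints. We rescale the leader's promises instead. This gives a test for upper bounds whose error is relative to the differences between them. We then show that such a test suffices for optimization.

### 5.1 Plans

Put $a_v=\mu_2(v)$. Let $b_v$ be the follower's largest payoff from $v$ when the players cooperate. Linear programming gives $b$ and a memoryless profile attaining it. Let $Q_v$ be $[0,1]$ at a leader node, $\{0,1\}$ at a follower node, and the prescribed probability at a chance node.

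A *plan* $\pi$ from $v$ is a finite tree of histories starting at $v$. Each inner history $h$ chooses $q\in Q_{v(h)}$ and has the children of positive probability. Each end that is not at a leaf is marked *abandoned* or *restarted*.

The follower's value $x(h)$ is $b_w$ at an end abandoned at $w$. It is $a_w$ at an end restarted at $w$, or at a leaf $w$. At an inner history it is the expectation over the children. We write $x(\pi)$ for the value at the first history.

A plan is *valid* if $x(h)\ge a_{v(h)}$ everywhere, and *closed* if it has no restarts. Abandoning a subtree only increases $x$, so it preserves validity.

**Lemma 6.** The value $\mathrm{val}$ is the supremum of the leader's payoff over closed valid plans from $v_0$, where abandonment pays her $0$. Each such plan gives a stable profile paying her at least as much.

*Proof.* Let the players follow the plan and cooperate after abandonment. If the follower leaves the plan at $h$, punish him. He then gets at most $a_{v(h)}\le x(h)$. After abandonment he already receives his maximum. So the profile is stable.

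Conversely, take a stable profile and abandon it at depth $t$. Working backwards, keep at each follower history only the used edge that is best for the leader. The follower was indifferent among the used edges, so $x(h)$ is at least his original conditional payoff. The plan is therefore valid. It pays the leader at least what she originally collected in $t$ moves. Let $t\to\infty$. ∎

We discount only the leader. For $x\le b_v$, let $F_v(x)$ be the supremum of her payoff over closed valid plans from $v$ with $x(\pi)\ge x$, where a leaf at depth $t$ is weighted by $(1-\gamma)^t$. The function $F_v$ is nonincreasing.

### 5.2 Bounding the horizon

We use the following observation. Suppose a tree of moves from $v$ has expected length at most $t$, and its ends $h$ carry promises $x_h\le b_{v(h)}$. Suppose that at every history, say at node $w$, the conditional expectation of the final promise is at least $a_w$. Attaching nearly optimal plans at the ends, and abandoning at a large depth, gives
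$$F_v(\mathbb E\,x_h)\ge\mathbb E\,F_{v(h)}(x_h)-\gamma t.\tag{3}$$

**Lemma 7.** One can compute $\gamma$ with $\log(1/\gamma)=\mathrm{poly}(|\mathcal G|,\log(1/\zeta))$ such that $\mathrm{val}-\zeta\le F_{v_0}(a_{v_0})\le\mathrm{val}$.

*Proof.* The upper bound follows from Lemma 6. For the lower bound, fix a closed valid plan and write $F(h)=F_{v(h)}(x(h))$. We cut its plays into stages whose expected number is at most $N=(4B\omega^{-n-2})^n$. We then show that $F(h)$ increases by at most $\zeta/N$ in expectation during a stage. At an end, $F$ is at least the leader's payoff, so the lemma follows.

*Stages.* The *level* $\theta$ of a stage starting at $h_0$ is the largest number $a_w$ not exceeding $x(h_0)$. Put $U_\theta=\{w:a_w\le\theta\}$. If $v(h_0)$ lies in no end component of $U_\theta$, the stage is one move. Otherwise let $C$ be its maximal end component. By Lemma 1(a), $b_w$ has a common value $b\ge\theta$ on $C$. Call a history

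- *home* if its node is in $C$ and $x\ge\theta$;
- *low* if its node is in $C$ and $\theta-\omega\le x<\theta$;
- *lost* otherwise.

The node $w$ of a low history has $a_w\le\theta-\omega$. An end in $C$ is home.

A home history is *critical* if it is an end, or if the play from it is lost before it is next home with probability at least $\omega^{n+2}$. A low history is *critical* if its next move is lost with probability at least $\omega$. The stage *stops* at the first lost or critical history, which may be $h_0$. If that history is critical and not an end, the stage includes one further move.

*Counting stages.* Consider a stage of level $\theta$. With probability at least $\omega^{n+2}$, one of three things happens before the next stage of level at least $\theta$ begins: a $U_\theta$-transient move is made, $x$ falls below $\theta-\omega$, or the plan ends.

The martingale $x$ makes at most $1/\omega$ such downcrossings in expectation. Stages of level at most $\theta$ move only from $U_\theta$. So each maximal run of them contains at most $B$ transient moves in expectation. The expected numbers $N_\theta$ of stages thus satisfy
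$$\omega^{n+2}N_\theta\le B\Big(1+\sum_{\theta'>\theta}N_{\theta'}\Big)+\frac1\omega+1.$$
Induction from the highest level gives $\sum_\theta N_\theta\le N$.

*Dilution.* A single move costs at most $\gamma$ by (3), so consider a stage in $C$. For $\theta\le x\le b$, put $\varphi(x)=\max_{w\in C}F_w(x)$. By (3), $F_w(x)\ge\varphi(x)-\gamma B$ for all $w\in C$.

Call a stopping history $h$ *dilutable* if some walk leads to $v(h)$ whose interior nodes lie in $C_h=\{w\in C:a_w\le x(h)\}$, and which starts in one of two ways:

- (α) at a leader node of $C$ whose other edge leads into $C$;
- (β) at a chance node on a cycle in $C_h$.

Fix $\kappa\in(0,1)$. The players can complete such a walk with some probability $r\in[\kappa\omega^{2n},\kappa]$. To do so, shorten the walk first. In case (α) the leader starts it with probability $\kappa$. In case (β) the players go around a simple cycle a suitable number of times before starting. Any departure from the walk lands in $C$, and there we promise $x$. By (3),
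$$\varphi\big(rx(h)+(1-r)x\big)\ge rF(h)+(1-r)\varphi(x)-\gamma B'\tag{4}$$
whenever both arguments of $\varphi$ lie in $[\theta,b]$. Here $B'=B+n(3+\omega^{-1}\ln(1/\kappa))$.

*All stopping histories are dilutable, except possibly one, which is home.* There are three cases.

If $h$ is lost, its parent is not critical, so the last move had probability less than $\omega$. It was therefore the leader's move, and her other child is not lost. This gives (α).

If $h$ is low, consider the path from its last home ancestor, which is not critical. If a leader node on the path has its other edge into $C$, we have (α). If a chance node repeats in the interior of the path, we have (β). Otherwise the path has at most $n+1$ chance moves, and every departure by the leader is lost. The play from the ancestor is then lost before it is next home with probability at least $\omega^{n+1}\cdot\omega$, a contradiction.

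If two stopping histories are home, their last common ancestor is a leader or chance node with both edges into $C$. For every home $h$ we have $C_h=C$, so strong connectivity gives (α) or (β).

*One stage.* Give each stopping history the point $(x(h),F(h))$. Their mean has first coordinate $x(h_0)$. Let $P$ be the highest point of their convex hull with this first coordinate. It lies on a segment between two of the points, $P_1$ on the left and $P_2$ on the right, possibly equal.

Call $y-\varphi(x)$ the *deficit* of a point $(x,y)$. By (4), moving a fraction $r$ of the way towards a dilutable point raises the positive part of the deficit by at most $\gamma B'$, provided $x$ stays at least $\theta$. After $m=\lceil\omega^{-2n}\kappa^{-1}\ln(1/\kappa)\rceil$ such steps, at most a fraction $\kappa$ of the distance remains.

The deficit of $P_2$ is at most $\kappa+m\gamma B'$. Indeed, it is nonpositive if $P_2$ is home. Otherwise approach $P_2$ from $(b,0)$, and use that $\varphi$ is nonincreasing.

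If $P_1$ is dilutable, step from $P_2$ towards $P_1$. Stop after $m$ steps or just before passing $P$. If $P_1$ is not dilutable and differs from $P_2$, then it is home and $P_2$ is dilutable. In that case step from $P_1$ towards $P_2$ until $P$ is passed, and use $P_2$ itself if $m$ steps do not suffice.

In each case we reach a point that is not to the left of $P$ and whose height is within $\kappa$ of that of $P$. So the deficit of $P$ is at most $2\kappa+2m\gamma B'$. The expected increase during the stage is therefore at most $2\kappa+\gamma(2mB'+B+1)$. Choose $\kappa=\zeta/(4N)$, and then $\gamma$. ∎

Fix this $\gamma$. Sections 5.3–5.5 hold for any rational thresholds $0\le a_v\le b_v$ that equal $b_v$ at the leaves. Their size is counted in $|\mathcal G|$.

### 5.3 Closing small gaps

Let $J=V\cup\{\bot\}$. A plan defines a distribution $p(\pi)$ on $J$. For $j\in V$, let $p_j$ be the probability of ending at leaf $j$ or restarting at $j$, where depth $t$ is weighted by $(1-\gamma)^t$. The remaining mass goes to $\bot$.

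For $D\in\mathbb R^J$, put $y_D(\pi)=\langle p(\pi),D\rangle$. Write $y_D(h)$ for the value of the subplan at $h$. At an inner history,
$$y_D(h)=\gamma D_\bot+(1-\gamma)\big(qy_D(h^0)+(1-q)y_D(h^1)\big).$$
In the rest of the paper, $|D|$ denotes the coordinatewise absolute value.

A *candidate* is a plan with at least one move that is valid except possibly at its first history. A *block* is a valid candidate.

**Lemma 8.** Let $s,\zeta\in(0,\frac12]$. There is $L=\mathrm{poly}(|\mathcal G|,\log\frac1{\gamma\zeta},\frac1s)$ with the following property. Let $D\in[-1,1]^J$ and $D'=D+s|D|$, and let $x$ be a rational with denominator $d$. For every candidate $\pi$ with $x(\pi)\ge x-2^{-L}/d$, there is a candidate $\pi'$ from the same node with
$$x(\pi')\ge x,\qquad y_{D'}(\pi')\ge y_D(\pi)-\zeta.$$

*Proof.* Put $\beta=\zeta/9$, $T=\lceil\gamma^{-1}\ln(1/\beta)\rceil$, $q_0=\beta/T$ and $\eta=2^{-L}/(\beta d)$.

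Take a grid of size $O(s^{-1}\log(1/\zeta))$ that meets $[y-\zeta,\ y+s|y|/2]$ for every $y\in[-1,1]$. A geometric grid on both sides of zero, together with zero, will do. Label each inner history $h$ by its node and by a grid point in this interval for $y=y_D(h)$.

For a label $(v,\hat y)$, let $X(v,\hat y)$ be the supremum of the follower's value over candidates from $v$ with $y_{D'}\ge\hat y$. Write $X(h)$ for $X$ at the label of $h$. Then $X(h)\ge x(h)$. Call $h$ *loose* if $X(h)>x(h)+\eta$.

Suppose a loose history is met with probability at least $\beta$. Replace the subplans at the first loose histories by candidates witnessing their looseness. The follower gains at least $\beta\eta=2^{-L}/d$, and the new $y_{D'}$ is at least $y_D(\pi)-\zeta$. This is the required plan.

Otherwise, form $\pi'$ as follows. Whenever the leader uses an edge with probability below $q_0$, move that probability to her other edge. Abandon at loose histories and at depth $T$. The first history is not loose, so $\pi'$ has a move. Coupling the two plans shows that $y_{D'}$ falls by at most $3(Tq_0+\beta+(1-\gamma)^T)\le\zeta$. It remains to check the follower's values.

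Consider a leader history $h$ that is not loose and mixes in $\pi$. Changing $q$ by $\pm\frac s4q(1-q)$ changes $y_{D'}(h)$ by at most $\frac s2y_{|D|}(h)$. Since $y_{D'}=y_D+sy_{|D|}$ and $y_{|D|}\ge|y_D|$, the result is still at least the grid point of $h$. Therefore
$$\tfrac s4\,q(1-q)\,|x(h^0)-x(h^1)|\le\eta.$$
It follows that every retained child $h'$ has $|x(h)-x(h')|\le4\eta/(sq_0)$ in $\pi$.

Introduce one unknown for each label. For an inner history $h$ of $\pi'$, let $z(h)$ be the unknown of its label. For an end of $\pi'$, let $z(h)$ be its follower value in $\pi'$. Consider the system

- $z(h)\le qz(h^0)+(1-q)z(h^1)$ at chance histories;
- $z(h)\le z(h')$ for every child $h'$ in $\pi'$ of a player history;
- $z(h)\ge x$ at the first history, and $z(h)\ge a_{v(h)}$ at all others.

The values $X$ satisfy it up to an error $5\eta/(sq_0)$.

This system has polynomially many unknowns and distinct inequalities. All its data except $x$ have polynomial size. If it were infeasible, Farkas' lemma would give a certificate with integer multipliers of polynomial bit length. Every vector would then violate some inequality by at least $2^{-P}/d$, for a polynomial $P$ independent of $L$ and $d$. For large enough $L$, this contradicts the error bound for $X$.

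So an exact solution $z$ exists. By backward induction, the follower's value in $\pi'$ is at least $z(h)$ at every history. Hence $\pi'$ is a candidate with $x(\pi')\ge x$. ∎

### 5.4 Testing a vector of upper bounds

**Lemma 9.** Given a rational $Y\in\mathbb R^J$ and $s,\zeta\in(0,\frac12]$, one can correctly assert one of the following, in time polynomial in the input size, $\log\frac1{\gamma\zeta}$ and $1/s$.

(A) Every block $\pi$, from every node $w$, has $y_Y(\pi)\le Y_w+\zeta$.

(B) Some block $\pi$, from some node $w$, has $y_Y(\pi)\ge Y_w-s\sum_jp_j(\pi)|Y_j-Y_w|-\zeta$.

*Proof.* After scaling $Y$ and $\zeta$, assume that the coordinates of $Y$ differ by at most $\frac12$. Fix a non-leaf node $w$. Put $D_j=Y_j-Y_w$ and $D'=D+\frac s3|D|$.

Let $\eta$ be the tolerance $2^{-L}/d$ of Lemma 8 for the parameters $s/3$ and $\zeta/2$, where $d$ is a common denominator of the $a_v$. Put $T=\lceil\gamma^{-1}\ln(1/\zeta)\rceil$ and $\xi=\eta/(T+2)$.

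For a non-leaf node $v$, a probability $q\in Q_v$ and numbers $y^0,y^1\in[-\frac12,\frac12]$, abbreviate
$$\bar y=\gamma D_\bot+(1-\gamma)\big(qy^0+(1-q)y^1\big),\qquad\bar g=qg_{v^0}(y^0)+(1-q)g_{v^1}(y^1).$$
The *system for $w$* asks for functions $g_v$ on $[-\frac12,\frac12]$ that satisfy the following, each up to an error $\xi$:

1. $g_v(D_v)\ge a_v$ for all $v$, and $g_v(D_\bot)\ge b_v$ for non-leaf $v$;
2. $g_v(\bar y)\ge\bar g$ whenever $\bar y\le D_v$;
3. $\bar g\le a_w-\eta$ whenever $v=w$ and $\bar y\ge0$.

*If all these systems are solvable, then (A) holds.* Otherwise, abandon a violating block at depth $T$. Its value $y_Y$ still exceeds $Y$ at its first node. Take a deepest inner history $h$ with $y_Y(h)>Y_{v(h)}$, and use the system for $w=v(h)$.

Condition 2 applies at every inner history strictly below $h$. By induction from the ends, each child $h'$ of $h$ satisfies $x(h')\le g_{v(h')}(y_D(h'))+T\xi$. Condition 3 now gives $x(h)\le a_w-\eta+(T+1)\xi<a_w$. This contradicts validity.

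*If (B) fails, then the system for $w$ has many exact solutions.* Put $M=4/\zeta$. Every candidate $\pi$ from $w$ satisfies
$$x(\pi)-M\big(-y_{D'}(\pi)\big)^+\le a_w-\eta.\tag{5}$$
This is immediate if $y_{D'}(\pi)<-\zeta/2$. Otherwise a failure of (5) would let Lemma 8 produce a block witnessing (B), since $D'+\frac s3|D'|\le D+s|D|$.

Define the $M$-Lipschitz functions
$$\Gamma_v(y)=\sup\big\{x(\pi)-M(y-y_{D'}(\pi))^+:\ \pi\text{ a valid plan from }v\big\}.$$
Let $|t|\le s/6$, so that $e^tD\le D'$. We claim that $g_v(y)=\Gamma_v(e^ty)$ satisfies conditions 1–3 without error.

Plans with no moves give condition 1. For the others, join plans that nearly attain $g_{v^0}(y^0)$ and $g_{v^1}(y^1)$ into a candidate $\pi$ from $v$. Up to an arbitrarily small error,
$$\bar g\le x(\pi)-M\big(e^t\bar y-y_{D'}(\pi)\big)^+.$$
Together with (5), this gives condition 3. If $\pi$ is valid, it also gives condition 2. If $\pi$ is not valid, then $x(\pi)<a_v$. But when $\bar y\le D_v$, restarting at $v$ shows that $g_v(\bar y)\ge a_v$. So condition 2 holds in this case too.

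*One solution has a short description.* Let $t$ be Gaussian with mean $0$, standard deviation $\sigma=s/(6K)$ and density $\phi_\sigma$. Then
$$g_v(y)=\mathbb E\big[\Gamma_v(e^ty)\ \big|\ |t|\le s/6\big]$$
is an exact solution. Let $\tilde\Gamma_v$ equal $\Gamma_v$ on $[-1,1]$ and $0$ elsewhere, so that $|\tilde\Gamma_v|=O(M)$. Then $g_v$ is within $O(M2^{-K})$ of $\tilde g_v(y)=\mathbb E\,\tilde\Gamma_v(e^ty)$.

For real $c\ne0$, the function
$$z\mapsto\tilde g_v(ce^z)=\int\tilde\Gamma_v(ce^t)\,\phi_\sigma(t-z)\,dt$$
extends to an entire function that is $O(M)$ for $|z|\le\sigma$. So $\tilde g_v$ is holomorphic and $O(M)$ on the disc $|y-c|\le\sigma|c|/2$. By Cauchy's estimates, its Taylor polynomial of degree $K$ has error $O(M2^{-K})$ on the disc of half that radius. Its coefficients are $O(M)$ in the variable $2(y-c)/(\sigma|c|)$.

The range $2^{-K}\le|y|\le\frac12$ is covered by $O(K/\sigma)$ such intervals. On $|y|\le2^{-K}$, a constant gives the same accuracy, by the Lipschitz bound. With $K=O(\log(M/\xi))$, we obtain piecewise polynomials on a known mesh that satisfy conditions 1–3 up to $\xi/2$.

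Apply Lemma 2 to the coefficients of these pieces, with index $(q,y^0,y^1)$. If it finds a solution for every $w$, assert (A). Otherwise (B) holds. ∎

### 5.5 Computing the value

All vectors now have $Y_\bot=0$. Let $\ell_j=u_1(j)$ at leaves, and $\ell_j=0$ elsewhere. Define
$$\mathcal C=\{Y:\ y_Y(\pi)\le Y_w\text{ for every block $\pi$ from every node $w$}\},\qquad Y^*_v=F_v(a_v).$$
The set $\mathcal C$ is a convex cone. It is closed under taking the minimum with a nonnegative constant.

Replacing restarts by nearly optimal closed plans shows that $Y^*\in\mathcal C$. Considering closed blocks shows that every $Y\in\mathcal C$ with $Y\ge\ell$ satisfies $Y\ge Y^*$.

**Lemma 10.** In time polynomial in $|\mathcal G|$, $\log\frac1{\gamma\zeta}$ and $1/\varepsilon$, one can compute $Y^*_{v_0}$ to within $\varepsilon Y^*_{v_0}+\zeta$.

*Proof.* It suffices to achieve error $\varepsilon R/8$ when given $R$ with $Y^*_{v_0}\le R\le1$. We can then start with $R=1$, and halve $R$ while the estimate is below $R/4$ and $R>\zeta$.

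The cone may be exponentially thin. We construct a norm in which the error of Lemma 9 is nevertheless small.

*The norm.* Maintain a family $\mathcal Z\subseteq\mathcal C$ of $r$ vectors with $0\le Z\le2$ and $Z_{v_0}\le2R$. Initially it consists of the vectors $R(\mathbf 1_V+\gamma\mathbf 1_{\{v\}})$ for $v\in V$. They lie in $\mathcal C$ because every block has $p_\bot\ge\gamma$. Define
$$\rho_{ij}=\sum_{Z\in\mathcal Z}|Z_i-Z_j|,\qquad\|Y\|=\max_{i\ne j}\frac{|Y_i-Y_j|}{\rho_{ij}},\qquad W=\sum_{Z\in\mathcal Z}\sum_{v\in V}\min(Z,Z_v).$$
Then $\rho_{ij}\ge\gamma R$ for $i\neq j$, and $\|W\|\le n$. Also $\rho_{j\bot}\le W_j\le2nr$ and $W_{v_0}\le2nrR$.

Consider a block from $w$ with distribution $p$. Every summand of $W$ satisfies its inequality. The summand $\min(Z,Z_w)$ does so with slack $\sum_jp_j(Z_w-Z_j)^+$. Since $\langle p,Z\rangle\le Z_w$, this slack is at least $\frac12\sum_jp_j|Z_w-Z_j|$. Hence
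$$W_w-\langle p,W\rangle\ge\tfrac12\sum_jp_j\rho_{jw}\ge\gamma R/2.\tag{6}$$

Put
$$H(Y)=\min\{\kappa\ge0:\ Y+\kappa W\in\mathcal C,\ \ Y+\kappa W\ge0\}.$$
Define $H_\ell$ in the same way, with the last condition replaced by $Y+\kappa W\ge\ell$. Both functions are convex. By (6), both are $2$-Lipschitz for $\|\cdot\|$.

They can also be evaluated. Apply Lemma 9 to $Y'=Y+\kappa W$ with parameters $s$ and $\zeta'$, and put $\nu=2\zeta'/(\gamma R)$. By (6), answer (A) implies $Y'+\nu W\in\mathcal C$. Answer (B) implies $Y'-\kappa'W\notin\mathcal C$ for all $\kappa'>2s\|Y'\|+\nu$. So when $\|Y\|$ is polynomially bounded, bisection on $\kappa$ gives any inverse-polynomial accuracy in polynomial time.

Take a minimum spanning tree of $(J,\rho)$. Use the numbers $(Y_i-Y_j)/\rho_{ij}$ on its edges as coordinates $t$. Every edge on the tree path between $i$ and $j$ has length at most $\rho_{ij}$, so $\|t\|_\infty\le\|Y\|\le n\|t\|_\infty$. We apply Lemma 3 in these coordinates.

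*Enlarging the family.* For each ordered pair $i\ne j$, approximately minimize
$$\Theta_{ij}(Y)=\max\Big\{2nrH(Y),\ \ \max_vY_v-1,\ \ \frac{Y_{v_0}}R-1,\ \ 3-\frac{Y_i-Y_j}{\rho_{ij}}\Big\}.$$
This function is convex and $O(nr)$-Lipschitz. We either find $Y$ with $\Theta_{ij}(Y)\le\frac12$, or learn that the minimum over the cube is positive.

In the first case, add $Z=Y+W/(4nr)$ to the family and start again. This vector meets the requirements on the family, and $Z_i-Z_j\ge2\rho_{ij}$. So $\rho_{ij}$ was at most $1$, and it at least triples. There are therefore $O(n^2\log\frac2{\gamma R})$ rounds. Each round increases bit lengths by at most a fixed polynomial, since the coordinates $t$ can be rounded to a polynomial grid.

*The estimate.* When no pair succeeds, $\|Y^*\|<3$. Otherwise $3Y^*/\|Y^*\|$ would make some $\Theta_{ij}$ vanish. Now minimize
$$\big(Y_{v_0}+H_\ell(Y)\,W_{v_0}\big)/R.$$
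This function is convex and $O(nr)$-Lipschitz. It is at least $Y^*_{v_0}/R$ everywhere, with equality at $Y^*$, which lies in the cube. Lemma 3 gives the required estimate. ∎

Lemmas 7 and 10 prove item 1 of Theorem 2.

### 5.6 Constructing the commitment

Lemma 10 evaluates $F_v(x)$ for every rational $x\le b_v$: add a copy of $v$ as a new root, with threshold $\max(x,a_v)$.

The strategy stores the depth $t$ and a rational promise $x\in[a_v,b_v]$, initially $a_{v_0}$. Put $\delta=\varepsilon/(t+2)^2$ and $\zeta'=\zeta/(t+2)^2$. Write $A\gtrsim A'$ for $A\ge(1-O(\delta))A'-O(\zeta')$. We must find $q\in Q_v$ and promises $x^j\le b_{v^j}$ with
$$qx^0+(1-q)x^1\ge x,\qquad(1-\gamma)\big(qF_{v^0}(x^0)+(1-q)F_{v^1}(x^1)\big)\gtrsim F_v(x).\tag{7}$$
Real numbers with these properties exist, by the definition of $F$.

**Choosing the probability.** At a leader node, round $q$ in favour of the child with the larger promise. Use a grid containing $0$ and $1$ on which $\min(q,1-q)$ is geometric, with ratio $1+\delta$, down to $\zeta'$. This preserves (7), so polynomially many values of $q$ suffice. If $q\in\{0,1\}$, the promise passes to the chosen child.

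**Choosing the promises.** Otherwise write $q=\alpha/\beta$ with integers $\alpha,\beta$, and let $d$ be the denominator of $x$. Scale the two real promises down so that their mean is exactly $x$.

Apply Lemma 8 with $D=\ell$ and parameters $\delta,\zeta'$, and replace any restarts by abandonment. We may assume that $2^L$ exceeds the denominators of all $b_w$. It follows that, if $x'$ has denominator $d'$ and is within $2^{-L}/d'$ of some $X\le b_w$, then
$$x'\le b_w\qquad\text{and}\qquad F_w(x')\gtrsim F_w(X).\tag{8}$$

Put $N=\beta^22^L$. By Dirichlet's approximation theorem, there are integers $i$ and $1\le m\le N$ with $|x^0-i/(dm)|\le1/(dmN)$. Replace $x^0$ by $i/(dm)$, and adjust $x^1$ to keep the mean. The new $x^1$ has denominator at most $\beta dm$ and has moved by at most $\beta/(dmN)$. By (8), condition (7) still holds.

It therefore suffices to search the fractions $i/(dm)\in[0,b_{v^0}]$ with $m\le N$. Let $y$ range over $0$ and a geometric grid of ratio $1+\delta$ in $[\zeta',1]$. For each $y$, use bisection to find a fraction $x^0$ with $F_{v^0}(x^0)\gtrsim y$ such that no larger fraction has $F_{v^0}\ge y$, or to conclude that no fraction has $F_{v^0}\ge y$. The fractions adjacent to each midpoint are found by continued fractions.

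Each result determines $x^1$. Discard it if $x^1>b_{v^1}$. Since $F$ is nonincreasing, the remaining triple $(q,x^0,x^1)$ with the best estimated value satisfies (7). Finally, raise each promise to the threshold of its node if it is below it.

**The resulting plan.** Abandon at a depth $T$ with $(1-\gamma)^T\le\zeta$. By backward induction, the follower's value is at least his promise everywhere. So the plan is valid, and Lemma 6 gives a stable profile. The errors in (7) are summable over $t$. By Lemma 7, the leader receives at least $(1-O(\varepsilon))\mathrm{val}-O(\zeta)$.

**Runtime Analysis.** The number $L$ does not depend on $d$. Each move therefore adds only $\mathrm{poly}(|\mathcal G|,t,1/\varepsilon,\log(1/\zeta))$ bits to the promise. So the profile is efficient. Rescaling $\varepsilon$ and $\zeta$ completes the proof of Theorem 2. ∎

## 6 Concluding remarks

Once the maxmin values are known, commitment with memory can be approximated in polynomial time on arbitrary graphs with chance nodes, without discounting or correlation. For a fixed number of followers, incentives hold up to $\varepsilon$. For one follower they hold exactly, and this cannot be extended to two followers unless P = NP.

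Several questions remain. The polynomials in our running times have high degree, and a practical algorithm would need further ideas. Our programs spend time polynomial in $t$ on the $t$-th move, and we do not know whether time polynomial in $\log t$ is possible. Finally, we do not treat simultaneous moves, the extension proposed in [3]. There the maxmin values can be irrational, and both of our horizon bounds rely on one player moving at a time.
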